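# Formal Contracts on $k$ Generic Observations Guarantee Only About $\log k$ Cooperators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal contracts are zero-sum reward transfers that depend on a contractible observation. Haupt et al. (2022) show that they make all equilibria optimal when everything is observed, and that more expressive observations never hurt. We ask how many observations are needed to remove the bad equilibria. In the $n$-agent Public Goods game, three generic observations are known to make full cooperation *an* equilibrium. We prove that $k\le 2^n$ generic observations guarantee $\log_2k\pm O(\log n)$ cooperators in the *worst* equilibrium. To make cooperation the only correlated equilibrium, $(1+o(1))2^n/n$ generic observations are necessary and sufficient. The sufficiency result extends to all finite-horizon Markov games. For a uniformly random observation model, the two solution concepts separate: $O(n^5)$ observations remove all bad Nash equilibria, while exponentially many are needed to remove all bad correlated equilibria.

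## 1 Introduction

Consider $n\ge3$ agents who each decide whether to contribute to a public good. A monitor names the free rider if there is exactly one, and is silent otherwise. A contract that fines the named agent makes full cooperation an equilibrium. However, universal free riding remains an equilibrium too. The contract has turned a social dilemma into a problem of equilibrium selection.

Haupt et al. (2022) distinguish these outcomes through two quantities. For a given observation model, $\mathcal B$ is the welfare that contracts can reach in the best equilibrium, and $\mathcal W$ is the welfare they can secure in the worst. They show that both increase with expressiveness, and argue that contract spaces should nonetheless be small enough for learning agents to explore. This raises a quantitative question.

> *How much worst-case welfare do $k$ contractible observations buy?*

Monotonicity does not answer it, as two generic models with $k<2^n$ observations are incomparable in expressiveness. The generic counting results of contract theory (Fudenberg et al. 1994; Battaglini 2006) do not answer it either, as they do not control all equilibria.

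This article makes three contributions.

1. We show that, with $m$ actions per agent, about $(m^n-(m-1)^n)/(n-1)$ generic observations per state make optimal play the unique equilibrium of any finite-horizon Markov game. For two actions and correlated equilibria, this count is asymptotically exact.
2. We prove a logarithmic law for the Public Goods game. Generic models guarantee about $\log_2k$ cooperators, and on an open set of models no contract guarantees more than $\log_2k+O(\log n)$.
3. We show that uniformly random models obey this law for correlated equilibria, but escape it for Nash equilibria.

| Full cooperation in | Generic models | Uniformly random model, with high probability |
|---|---|---|
| some Nash equilibrium | 3 suffice (known) | 3 suffice (known) |
| all Nash equilibria | between $2^n/(4n^3)$ and $(1+o(1))2^n/n$ | $O(n^5)$ suffice |
| all correlated equilibria | $(1+o(1))2^n/n$ | between $2^n/(32n^4)$ and $(1+o(1))2^n/n$ |

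*Table 1: The number of observations needed in the Public Goods game.*

Section 2 gives definitions. Sections 3 to 5 present the three contributions. Section 6 reviews related work, and Section 7 discusses limitations. The appendix contains the longer proofs.

## 2 Formal Contracting with $k$ Observations

### 2.1 Background

**Observations and contracts.** There are $n\ge2$ agents and a finite set $A$ of action profiles. An *observation model* with $k\ge2$ observations is a map $O:A\to\Delta([k])$. A property is *generic* if it holds on an open set of full measure in $\Delta([k])^A$. A *contract* consists of vectors $\theta_1,\dots,\theta_n\in\mathbb R^k$ with $\sum_i\theta_i=0$. It adds the expected transfer $g_i(a)=\langle\theta_i,O(a)\rangle$ to agent $i$'s reward. Logarithms are to base 2.

**Features.** Put $d=k-1$, and let $\phi(a)\in\mathbb R^d$ list the first $d$ coordinates of $O(a)$. Up to constants, which do not affect incentives, the available transfers are
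$$g_i(a)=\langle v_i,\phi(a)\rangle,\qquad v_i\in\mathbb R^d,\quad \textstyle\sum_iv_i=0 .$$
Translating or rescaling $\phi$ does not change this family, again up to constants. One such affine map takes any bounded open set of maps $A\to\mathbb R^d$ to an open set of observation models. We may therefore construct open sets of models from arbitrary feature maps.

**Public Goods.** We use the Public Goods game of Haupt et al. with all-or-nothing investments. Here $A=\{0,1\}^n$ and $R_i(a)=\frac\rho n|a|-a_i$, where $|a|=\sum_ja_j$ and $1<\rho<n$. Welfare is proportional to $|a|$, so we measure it in cooperators. We rescale rewards so that the net cost of contributing is 1. Agent $i$'s gain from contributing is then $\partial_ig_i(a)-1$, where
$$\partial_if(a)=f(1,a_{-i})-f(0,a_{-i}).$$
A mixed profile is a vector $x\in[0,1]^n$ of contribution probabilities. We write $a\oplus T$ for $a$ with the coordinates in $T$ flipped, $\operatorname{supp}a=\{i:a_i\ne0\}$, and $\operatorname{dist}$ for Hamming distance.

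**Welfare in equilibrium.** The game has a single move, so its subgame-perfect equilibria are its Nash equilibria. Define
$$\mathcal B(O)=\sup_\theta\max_{\text{Nash}}\mathbb E|a|,\qquad \mathcal W(O)=\sup_\theta\min_{\text{Nash}}\mathbb E|a|,\qquad \mathcal W^c(O)=\sup_\theta\min_{\text{correlated}}\mathbb E|a|,$$
where the inner extrema range over equilibria with $\theta$ in force. The first two are the quantities of Haupt et al., who use them to bound welfare when an agent proposes the contract. Clearly $\mathcal W^c\le\mathcal W\le\mathcal B$.

### 2.2 Benchmarks and Tools

Few observations suffice if one can choose either the equilibrium or the observation model. Part (a) below is the familiar pairwise rank argument.

**Proposition 1 (Benchmarks).** *(a) If $k\ge3$, then $\mathcal B=n$ generically. (b) Some model with $k=2$ has $\mathcal W^c=n$.*

*Proof.* (a) Generically, the vectors $\Delta_i=\partial_i\phi(\mathbf 1)$ are nonzero and $\Delta_1,\Delta_2$ are independent. Choose $v_i$ with $\langle v_i,\Delta_i\rangle=2$ for $i\ge3$. Then choose $v_1$ such that this equation also holds for $v_1$ and for $v_2=-\sum_{i\neq2}v_i$.

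(b) Let the first observation have probability $(a_1+\dots+a_{n-1}+1-a_n)/n$. When it occurs, agent $n$ pays $2n$ to every other agent. Contributing is then strictly dominant. ∎

Our bounds on $\mathcal W^c$ use the duality argument of Hart and Schmeidler (1989) and Nau and McCardle (1990).

**Lemma 2 (Dual Certificate).** *Suppose that $\mathbb E|a|\ge\mu$ in every correlated equilibrium under transfers $g$. Then there are $\Lambda\in\mathbb R_{\ge0}^n$ and $x\in[0,1]^n$ such that*
$$|a|+\sum_i\Lambda_i(x_i-a_i)\big(\partial_ig_i(a)-1\big)\ge\mu\qquad\text{for all }a.\tag{1}$$
*Moreover, $\sum_ix_i\ge\mu$.*

*Proof.* The equilibrium constraints are $\mathbb E[(1-a_i)(\partial_ig_i-1)]\le0$ and $\mathbb E[-a_i(\partial_ig_i-1)]\le0$. Write their nonnegative multipliers as $\Lambda_ix_i$ and $\Lambda_i(1-x_i)$. Linear programming duality gives (1). As $\partial_ig_i$ does not depend on $a_i$, averaging (1) over the mixed profile $x$ gives $\sum_ix_i\ge\mu$. ∎

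We also use two theorems of Edmonds (1965a,b) on a finite family of vectors in a finite-dimensional space.

- *Covering.* If, for every $j$, each $j$-dimensional subspace contains at most $jd$ members, then the family can be partitioned into $d$ linearly independent sets.
- *Packing.* If, for every $j$, each subspace of codimension $j$ omits at least $jd$ members, then the family contains $d$ disjoint bases.

## 3 Enough Generic Observations Remove All Bad Equilibria

A *finite-horizon Markov game* has finitely many states, arranged in layers that are visited in order. Agents observe the state and may condition on the full history. The contract sees the current state $s$ and an observation drawn from $O_s(a)$.

**Theorem 3 (Optimality of Generic Contracting).** *Let each agent have $m\ge2$ actions, and suppose that*
$$(n-1)(k-1)\ge m^n-(m-1)^n-1 .$$
*There is a generic set $\mathcal G$ of observation models with the following property. Every finite-horizon Markov game with all $O_s\in\mathcal G$ has a contract under which the subgame-perfect equilibrium is unique and maximizes welfare. If the game has a single move, this is also the unique correlated equilibrium.*

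*Proof.* Fix a target profile, and label actions $0,\dots,m-1$ so that the target is $\mathbf 0$. We claim that, for generic $\phi$, some contract satisfies
$$\sum_i\big(g_i(0,a_{-i})-g_i(a)\big)=|\operatorname{supp}a|\qquad\text{for all }a.\tag{2}$$

Write $t\sqsubseteq a$ if the profile $a$ agrees with the profile $t$ on $\operatorname{supp}t$. The equations $\phi(a)=\sum_{t\sqsubseteq a}p_t$ define a linear bijection between $\phi$ and $(p_t)_{t\in A}$. As transfers sum to zero, the left side of (2) equals
$$\sum_{t\sqsubseteq a}L_t(v),\qquad\text{where}\quad L_t(v)=\Big\langle\sum_{i\notin\operatorname{supp}t}v_i,\;p_t\Big\rangle .$$
The functional $L_t$ vanishes if $\operatorname{supp}t$ is $\emptyset$ or $[n]$. Call the other $N=m^n-(m-1)^n-1$ profiles *proper*. Suppose their functionals are independent on the zero-sum $v$. Then we can set $L_t(v)=1$ when $|\operatorname{supp}t|=1$ and $L_t(v)=0$ otherwise, which gives (2). Independence is the nonvanishing of a minor, a polynomial in $\phi$. It therefore suffices to exhibit one choice of $(p_t)$ for which it holds.

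Let $Z=\{z\in\mathbb R^n:\sum_i z_i=0\}$. For proper $t$, let $z_t\in Z$ be the unit vector that represents, up to scale, the nonzero functional $z\mapsto\sum_{i\notin\operatorname{supp}t}z_i$. The matrix $\sum_tz_tz_t^\top$ commutes with all coordinate permutations and has trace $N$. It thus acts on $Z$ as $N/(n-1)$ times the identity. A $j$-dimensional subspace of $Z$, with orthogonal projection $\Pi$, therefore contains at most
$$\sum_t\|\Pi z_t\|^2=\frac{jN}{n-1}\le jd$$
of the $z_t$. By the covering theorem, the $z_t$ split into $d$ independent classes. Put $p_t=e_j$ for $t$ in class $j$. Different classes then involve different coordinates of the $v_i$, so the $L_t$ are independent. This proves the claim. Let $\mathcal G$ be the intersection of the resulting generic sets over all targets.

Now take any single-move payoffs $Q_i$, and add the transfers $Kg_i$ with $K>\max_i(\max Q_i-\min Q_i)$. By (2), the agents' gains from individually switching to action 0 have a positive sum at every $a\ne\mathbf 0$. In a correlated equilibrium, each gain has nonpositive expectation. Since an equilibrium exists, $\mathbf 0$ is the unique correlated equilibrium and the unique Nash equilibrium.

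For a Markov game, proceed backwards through the layers. At state $s$, let $Q_i(a)$ be the reward plus the expected discounted continuation value. By induction, the value at each later state does not depend on the history, and these values sum to the optimal welfare from that state. Take a maximizer of $\sum_iQ_i$ as the target and apply the previous paragraph. ∎

For two agents, the condition is $k\ge2m-1$. For two actions, it is $k\ge1+(2^n-2)/(n-1)$. The latter count is asymptotically exact.

**Proposition 4 (Sharpness).** *If $n\ge3$ and $2\le k\le(2^n-1)/n$, then $\mathcal W^c<n$ on a nonempty open set of models.*

The proof is in Appendix A.1.

## 4 Each Guaranteed Cooperator Doubles the Observations Needed

Our main theorem describes what can be guaranteed with fewer observations.

**Theorem 5 (Logarithmic Law).** *Let $k\ge3$ in the Public Goods game.*

1. *Generically, $\mathcal W\ge\mathcal W^c\ge\min\{n,\lfloor\log k\rfloor\}$.*
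2. *On a nonempty open set of models, $\mathcal W\le\log k+400\log n+1$.*

In particular, let $k$ be polynomial in $n$. By Proposition 1, there is an open set of models on which $\mathcal B=n$ and $\mathcal W=O(\log n)$.

*Proof Sketch.* For part 1, apply Theorem 3 to $\lfloor\log k\rfloor$ agents and leave the others out of the contract.

For part 2, note that a contract can destroy a strict pure equilibrium by reversing one agent's incentive. We therefore use mixed equilibria, whose indifference conditions survive changes of sign. Around each low-weight word $b$ of an error-correcting code, we place a pattern of features pointing in a direction $\ell_b$. The pattern creates an equilibrium near $b$, provided that no $v_i$ is almost orthogonal to $\ell_b$ and enough agents have high stakes. The features vanish on profiles with many cooperators, so a contract that induces $r$ cooperators must give high stakes to $r$ agents. These agents support $2^r/\mathrm{poly}(n)$ codewords. Once this number exceeds $k\cdot\mathrm{poly}(n)$, the contract cannot disable all of them. ∎

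The full proof is in Appendices A.2 and A.3. If we only ask whether cooperation is full, the construction loses a much smaller polynomial factor (Appendix A.4).

**Proposition 6 (Full Cooperation).** *If $2\le k\le2^n/(4n^3)$, then $\mathcal W<n$ on a nonempty open set of models.*

## 5 Random Observations Separate Nash from Correlated Equilibria

An open set can have small measure. We now ask what happens for most models.

### 5.1 Nash Equilibria

**Theorem 7 (Polynomially Many Random Observations).** *There is an absolute constant $C$ such that the following holds for $k\ge Cn^5$. If the $O(a)$ are independent and uniform on $\Delta([k])$, then with probability at least $1-2^{-n}$ some contract makes full cooperation the unique Nash equilibrium.*

*Proof.* We build transfers that are nonzero on only $2n$ profiles, and then approximate them.

*Sparse transfers.* For $i<n$, put $K_i=3-i/n$. Agent $n$ pays $K_i$ to agent $i$ if $a_i=1$ and $a_1\ge a_2\ge\dots\ge a_{n-1}$. Agent 1 pays 2 to agent $n$ if $a_2=\dots=a_n=1$. No payment depends on the payer's action. The resulting transfers $g^*$ are zero-sum and vanish outside a set $S$ of at most $2n$ profiles. Also, $|g_i^*|\le3$ for $i<n$, and $|g_n^*|\le3n$.

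Let $\eta=1/(6n)$, and consider any transfers $g$ with
$$\|g_i-g_i^*\|_\infty\le\eta/2\quad(i<n),\qquad\|g_n-g_n^*\|_\infty\le1/12.\tag{3}$$
In a Nash equilibrium $x$, the gain of agent $i<n$ from contributing is within $\eta$ of $K_iP_iQ_i-1$, where
$$P_i=x_1\cdots x_{i-1},\qquad Q_i=\mathbb P(a_{i+1}\ge\dots\ge a_{n-1}).$$

We show by downward induction on $i$ that $x_i<1$ implies $x_j=0$ for all $i<j<n$. If this holds for all larger indices, then $Q_i=1$. So $x_i<1$ gives $K_iP_i\le1+\eta$, and for $i<j<n$,
$$K_jP_jQ_j\le\frac{K_j}{K_i}(1+\eta)\le(1-2\eta)(1+\eta)<1-\eta .$$
Hence $x_j=0$, completing the induction.

It follows that every $Q_i$ equals 1. As $K_i>2$, we obtain $x_1=1$, then $x_2=1$, and so on up to $x_{n-1}=1$. Finally, agent $n$ gains at least $5/6$ from contributing. Thus full cooperation is the unique Nash equilibrium.

*Approximation.* For $b\in S$, let $\xi_b\in\mathbb R^k$ be $+1$ on the $\lfloor k/2\rfloor$ largest coordinates of $O(b)$, $-1$ on the $\lfloor k/2\rfloor$ smallest, and 0 elsewhere. Represent each $O(a)$ as $k$ independent standard exponentials divided by their sum. Below, $c>0$ is an absolute constant.

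Except with probability $O(e^{-ck})$, at least $k/4$ of the exponentials for $b$ exceed 1, at least $k/4$ are below $1/2$, and their total is at most $2k$. In that case $\langle\xi_b,O(b)\rangle\ge1/16$.

For $a\ne b$, the vector $O(a)$ is independent of $\xi_b$. The numerator of $\langle\xi_b,O(a)\rangle$ is a sum of independent centered Laplace variables. The denominator exceeds $k/2$ except with probability $e^{-ck}$. Put $\beta=1/(72n^2)$. By Bernstein's inequality, $|\langle\xi_b,O(a)\rangle|\le\beta/16$ except with probability $O(e^{-ck/n^4})$.

For large $C$, all these events hold together with probability at least $1-2^{-n}$. The contract
$$\theta_i=\sum_{b\in S}g_i^*(b)\,\frac{\xi_b}{\langle\xi_b,O(b)\rangle}$$
is zero-sum and then satisfies $\|g_i-g_i^*\|_\infty\le2n\beta\|g_i^*\|_\infty$. This gives (3). ∎

### 5.2 Correlated Equilibria

Under correlation, the logarithmic law holds for most models. The upper bound needs no assumption on the distribution of $O(a)$. In particular, it covers a deterministic observation given by a random hash of the action profile.

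**Theorem 8 (Logarithmic Law for Random Models).** *Let the $O(a)$ be independent draws from any one distribution on $\Delta([k])$. With probability at least $1-e^{-nk}$,*
$$\mathcal W^c\le\log k+4\log n+5 .$$

*Proof.* Let $r=\lceil\log k+4\log n\rceil+4$. We may assume $r\le n$. Suppose some contract has $\mathbb E|a|\ge r$ in all correlated equilibria. Apply Lemma 2, and let $I$ consist of $r$ agents with the smallest $\Lambda_i$. Since $\sum_ix_i\ge r$, we have $\sum_i\Lambda_ix_i\ge\sum_{i\in I}\Lambda_i$. For $\operatorname{supp}a\subsetneq I$, inequality (1) thus gives
$$\sum_i\Lambda_i(x_i-a_i)\,\partial_ig_i(a)\ge r-|a|+\sum_i\Lambda_i(x_i-a_i)\ge1 .$$
Put $w_{i,0}=\Lambda_ix_i\theta_i$ and $w_{i,1}=\Lambda_i(1-x_i)\theta_i$. These vectors solve a linear system in $D=2nk$ unknowns:
$$F_a(w):=\sum_i\big\langle w_{i,a_i},\,O(a\oplus i)-O(a)\big\rangle\ge1\qquad(\operatorname{supp}a\subsetneq I).\tag{4}$$
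We show that (4) is unlikely to be feasible for any $I$.

Fix $I$. Label its members by distinct nonzero vectors in a binary vector space of size at most $2r$. Group the profiles by the sum of the labels in their support. Profiles in one group are at distance at least 3, so their constraints involve disjoint sets of the $O(a)$ and are independent. Keep only a largest group. Its size satisfies
$$M\ge\frac{2^r-1}{2r}\ge3n^2(n+1)k .$$

For fixed $w$, we can write $F_a(w)=\sum_{j=0}^n\langle c_j,X_j\rangle$, with $X_j$ independent and identically distributed and $\sum_jc_j=0$. The $n+1$ cyclic shifts of the $X_j$ give identically distributed values that sum to zero. Hence $\mathbb P(F_a(w)\le0)\ge1/(n+1)$.

We finish by sample compression (Littlestone and Warmuth 1986). If the $M$ constraints are feasible, their minimum-norm solution is a nonnegative combination of the normals of tight constraints. By Carathéodory's theorem, it is also the minimum-norm solution of a subsystem of at most $D$ constraints. There are at most $(M+1)^D\le2^{nD}$ such subsystems, and the solution of each is independent of the remaining constraints. Summing also over $I$, the probability of feasibility is at most
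$$2^{n(D+1)}e^{-(M-D)/(n+1)}\le e^{2n^2k+2k-3n^2k}\le e^{-nk}.$$
Outside this event, $\mathcal W^c\le r$. ∎

## 6 Related Work

We draw on work in Economics and Computer Science.

The study of budget-balanced team contracts goes back to Holmström (1982). Rank and linear-inequality conditions under which efficient play is an equilibrium appear in Legros and Matsushima (1991), Fudenberg et al. (1994), and d'Aspremont and Gérard-Varet (1998). Closest to our question is Battaglini (2006). For continuous actions, he determines the dimension of output that is generically needed for efficiency, which is about one agent's action dimension. Under a further condition, he obtains uniqueness among pure coalition-proof equilibria. Our results show that, in finite games, controlling all Nash equilibria makes the generic requirement exponential. We know of no earlier bound of this kind.

Several works remove unwanted equilibria by other means. Ma (1988) adds stages in which agents send messages. Segal (2003) and Winter (2004) treat agents asymmetrically so that they cooperate one after another. The transfers in Theorem 7 are inspired by this divide-and-conquer idea, with the added requirement that they be sparse. Monderer and Tennenholtz (2004) and Wu et al. (2023) modify payoffs at fully observed action profiles and minimize the cost of doing so.

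Sandomirskiy and Wincelberg (2026) characterize games with a unique coarse correlated equilibrium. Proving uniqueness by summing deviation gains, as we do after (2), belongs to this line of work. What Theorem 3 adds is the number of observations needed to realize such an inequality with zero-sum transfers. Dütting et al. (2025) compare equilibrium concepts in multi-agent contracts from a principal's point of view, and find constant-factor gaps for submodular rewards. Theorems 7 and 8 exhibit an exponential gap in a different resource, the number of observations.

## 7 Discussion

### 7.1 Scaling Formal Contracting

A contract on $k$ observations has $(n-1)(k-1)$ parameters that affect incentives. Hand-designed features can keep this number small (Proposition 1), but Theorem 5 shows that genericity is no substitute for such design. Random features are a substitute if agents reach a Nash equilibrium. Learning rules such as regret matching, however, only guarantee convergence of empirical play to the set of correlated equilibria (Hart and Mas-Colell 2000). There, Theorem 8 applies.

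None of our upper bounds on welfare uses the zero-sum constraint. They hold even if an outside party funds arbitrary transfers. The bounds on $\mathcal W$ also hold per round in the repeated game, since repeating a stage equilibrium is subgame-perfect.

### 7.2 Limitations

The constant 400 is not optimized, and part 2 of Theorem 5 is informative only for large $n$. For generic models and Nash equilibria, a factor of order $n^2$ separates our bounds for full cooperation. We do not know the best exponent in Theorem 7. The necessity results concern two actions per agent, and Theorem 3 assumes a finite horizon and a contractible state. Finally, we prove that bad equilibria exist. Whether a given learning algorithm reaches them is a separate question.

## Appendix A Omitted Proofs

### A.1 Proof of Proposition 4

The hypothesis says that $nd\le2^n-1-n$. Consider the indicator vectors $\mathbf 1_U\in\mathbb R^n$ with $|U|\ge2$. A subspace of codimension $j\ge1$ contains at most $2^{n-j}$ zero-one vectors, including zero. It therefore omits at least $2^n-2^{n-j}-n$ of our vectors.

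This number is at least $jd$. For $j=n$, that is the hypothesis. For $j=1$, it follows from $d=1$ if $n=3$, and from $2^{n-1}-n\ge2^{n-2}\ge d$ if $n\ge4$. Concavity in $j$ gives the remaining cases. By the packing theorem, the family contains $d$ disjoint bases.

Set $p_U=e_j$ if $\mathbf 1_U$ is in the $j$th basis, and $p_U=0$ for the other $U$ with $|U|\ne1$. Choose $p_{\{i\}}$ such that $\sum_{U\ni i}2^{1-|U|}p_U=0$. Define
$$\phi^0(a)=\sum_{U\subseteq T(a)}p_U,\qquad T(a)=\{i:a_i=0\}.$$
By the choice of $p_{\{i\}}$, each $\partial_i\phi^0$ has mean zero under the uniform distribution.

Suppose every neighborhood of $\phi^0$ contains a model with $\mathcal W^c=n$. Then there are feature maps $\phi\to\phi^0$ and contracts to which Lemma 2 applies with $\mu\to n$ and $\mu>n-1$. Along this sequence $x\to\mathbf 1$. Also $\Lambda\ne0$, by (1) at $a=\mathbf 0$. With $w_i=\Lambda_iv_i$, inequality (1) implies
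$$\sum_i(x_i-a_i)\big(\langle w_i,\partial_i\phi(a)\rangle-\Lambda_i\big)\ge0\qquad(a\ne\mathbf 1).$$
Normalize $(\Lambda,w)$ to a unit vector and pass to a convergent subsequence. The limit satisfies
$$\sum_{i\in T(a)}\big(\langle w_i,\partial_i\phi^0(a)\rangle-\Lambda_i\big)\ge0\qquad\text{for all }a.$$
The uniform average of the left side is $-\frac12\sum_i\Lambda_i$. Hence $\Lambda=0$ and all these inequalities are tight. That is,
$$\sum_{U\subseteq T}\Big\langle\sum_{i\in U}w_i,\;p_U\Big\rangle=0\qquad\text{for all }T\subseteq[n].$$
By induction on $|T|$, every summand vanishes. The $j$th basis then forces the $j$th coordinate of every $w_i$ to be zero. So $(\Lambda,w)=0$, a contradiction. ∎

### A.2 Equilibria Near a Codeword

Let $n\ge3$, $0<\varepsilon\le1/(4n)$ and $\delta=\varepsilon/n^2$. Given a profile $b$, transfers $g$ and $y\in[0,2\varepsilon]^n$, put $Y=\sum_jy_j$ and
$$G_i(y)=\sum_{T\subseteq[n]\setminus\{i\}}\Big(\prod_{j\in T}y_j\Big)\big(g_i(b\oplus T\oplus i)-g_i(b\oplus T)\big).$$

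**Lemma 9 (Local Equilibrium).** *Let $I\supseteq\operatorname{supp}b$ with $|I|\ge3$. Suppose there are real numbers $\sigma_i$ such that*

*(a) $|G_i(y)-\sigma_i(Y-y_i-\varepsilon)|\le|\sigma_i|\delta/2$ for all $i\in[n]$ and $y\in[0,2\varepsilon]^n$;*

*(b) $|\sigma_i|\ge4/\delta$ for all $i\in I$.*

*Then there is a Nash equilibrium with $\mathbb E|a|\le|b|+2\varepsilon$.*

*Proof.* Let each agent $j$ depart from $b_j$ with probability $y_j/(1+y_j)$. Put $Z_i=\prod_{j\ne i}(1+y_j)\in[1,2]$. Agent $i$'s gain from departing, multiplied by $Z_i$, equals $G_i(y)+(2b_i-1)Z_i$. If $\sigma_i\neq0$, write this quantity as
$$\sigma_i\big(Y-y_i-t_i(y)\big),$$
which defines a continuous function $t_i$. Let $J=\{i\notin I:\sigma_i>0\}$. Since $b_i=0$ outside $I$, assumptions (a) and (b) give:

- $|t_i-\varepsilon|\le\delta$ for $i\in I$;
- $t_i\ge\varepsilon-\delta$ for $i\in J$;
- $t_i\le\varepsilon+\delta$ for $i\notin I$ with $\sigma_i<0$.

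Given $y$, consider the equation
$$Y'=\sum_{i\in I}(Y'-t_i)+\sum_{i\in J}(Y'-t_i)_+ .$$
The right side has slope at least 3 in $Y'$, so there is a unique solution, and it is continuous in $y$. At $Y'=\varepsilon+\delta$, the right side is at most $2n\delta<\varepsilon$. At $Y'=2\varepsilon$, it is at least $3(\varepsilon-\delta)\ge2\varepsilon$. Hence $\varepsilon+\delta<Y'\le2\varepsilon$.

Let $y_i'$ be the $i$th summand for $i\in I\cup J$, and zero otherwise. Then $y'\ge0$ and $\sum_iy_i'=Y'\le2\varepsilon$. By Brouwer's theorem, the map $y\mapsto y'$ has a fixed point, at which $Y=Y'$.

At this point, agents in $I$ are indifferent. An agent in $J$ is indifferent if $y_i>0$, and weakly prefers to stay if $y_i=0$. An agent outside $I$ with $\sigma_i<0$ has $y_i=0$ and $Y>t_i$, so prefers to stay. An agent with $\sigma_i=0$ has $y_i=0$, $b_i=0$ and $G_i=0$, so also prefers to stay. This is a Nash equilibrium with at most $2\varepsilon$ expected departures. ∎

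We now construct features to which the lemma applies. Let $L$ be a set of profiles at pairwise distance at least 5, with a vector $\ell_b\in\mathbb R^d$ for each $b\in L$. Define
$$\phi^0(a)=\begin{cases}\varepsilon\ell_b&\text{if }a=b\in L,\\ \ell_b&\text{if }\operatorname{dist}(a,b)=2\text{ for some }b\in L,\\ 0&\text{otherwise.}\end{cases}$$
The balls of radius 2 around $L$ are disjoint. So $\phi^0$ is well defined and vanishes at distance 1 from $L$. Our open sets consist of all $\phi$ with $\max_a\|\phi(a)-\phi^0(a)\|<\tau$, for a suitable $\tau>0$.

Given a contract, write $v_i=\|v_i\|u_i$ with $u_i$ a unit vector, and put $f_i(a)=\langle u_i,\phi^0(a)\rangle$. For $b\in L$, take $\sigma_i=\langle v_i,\ell_b\rangle$. Under $\phi^0$, the terms of $G_i$ with $|T|\le1$ sum to exactly $\sigma_i(Y-y_i-\varepsilon)$. Passing to $\phi$ changes $G_i$ by at most $2\tau Z_i\|v_i\|$. Therefore
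$$|G_i-\sigma_i(Y-y_i-\varepsilon)|\le\|v_i\|\Big(4\tau+\sum_{T\not\ni i,\ |T|\ge2}(2\varepsilon)^{|T|}\big(|f_i(b\oplus T\oplus i)|+|f_i(b\oplus T)|\big)\Big).\tag{5}$$

### A.3 Proof of Theorem 5

**Part 1.** Let $r=\min\{n,\max\{2,\lfloor\log k\rfloor\}\}$, so that $(r-1)(k-1)\ge2^r-2$. Give no transfers to agents $r+1,\dots,n$. They then defect in every correlated equilibrium. Apply Theorem 3 to the first $r$ agents, with the model restricted to profiles at which the others defect. Its proof applies to any target, and we take the target at which all $r$ agents contribute.

**Part 2.** Let $r=\lceil\log k+400\log n\rceil$. We may assume $r\le n$, which implies $n\ge400$. Set $\varepsilon=n^{-10}$, so $\delta=n^{-12}$, and set $\tau=\min\{\varepsilon^2,e^{-r/20}\}$.

*The code.* Take a maximal linear code in $\mathbb F_2^n$ of minimum distance at least 5. By maximality, every profile is within distance 4 of it, so it has at most $n^4$ cosets. Let $L$ consist of its words of weight at most $0.6r$. For a set $I$ of $r$ agents, let $L_I=\{b\in L:\operatorname{supp}b\subseteq I\}$.

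The codewords supported in $I$ form a subspace with at least $2^r/n^4$ elements and mean weight at most $r/2$. Markov's inequality gives
$$|L_I|\ge\frac{2^r}{6n^4}\ge kn^{395}.\tag{6}$$

*The directions.* We claim that the $\ell_b$ can be chosen such that, for every unit vector $u\in\mathbb R^d$:

- **(F1)** the sum of $\langle u,\ell_b\rangle^2$ over all $b\in L$ with $|\langle u,\ell_b\rangle|>n$ is at most $4k$;
- **(F2)** for every $I$, fewer than $|L_I|/(2n)$ words $b\in L_I$ have $|\langle u,\ell_b\rangle|<n^{-2}$.

Take independent standard Gaussian vectors. An $s\times d$ standard Gaussian matrix has operator norm above $\sqrt s+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001). Use $t=2\sqrt{ns}$, and sum over $s\geq 1$ and the at most $2^{ns}$ subsets of $L$ of size $s$. With probability above $1/2$,
$$\sum_{b\in B}\langle u,\ell_b\rangle^2\le2k+18n|B|\qquad\text{for all }B\subseteq L\text{ and all unit }u.$$
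If $\Sigma$ is the sum in (F1), its index set has size at most $\Sigma/n^2$. So $\Sigma\le2k+18\Sigma/n$, which gives (F1). The same event gives $\|\ell_b\|\le2^n$ for all $b$.

For (F2), take a $4^{-n}$-net of the unit sphere with at most $8^{nk}$ points. For a net point $u'$, we have $\mathbb P(|\langle u',\ell_b\rangle|<2n^{-2})\le2n^{-2}$. Put $q=\lceil|L_I|/(2n)\rceil$. The probability that at least $q$ words of $L_I$ satisfy this inequality is at most
$$\binom{|L_I|}{q}(2n^{-2})^q\le(4e/n)^q\le2^{-q}.$$
By (6), these probabilities sum to less than $1/2$ over all $I$ and all net points. Moving from $u$ to the nearest net point changes each inner product by at most $2^{-n}\le n^{-2}$. Hence (F1) and (F2) hold together with positive probability. Fix such directions.

Now fix $\phi$ in the open set, and fix a contract. We show that some Nash equilibrium has $\mathbb E|a|<r$. Take any Nash equilibrium $x$. We may assume $\sum_jx_j\ge r$.

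Let $h_i(a)=|f_i(a)|$ if this exceeds $n$, and $h_i(a)=0$ otherwise. A ball of radius 2 has at most $n^2$ profiles, so (F1) gives
$$|f_i|\le\max\{n,h_i\},\qquad\sum_ah_i(a)^2\le4kn^2.\tag{7}$$

*Step 1: Cooperators have high stakes.* The function $f_i$ vanishes at profiles of weight above $\omega=0.6r+2$. Since $\sum_{j\ne i}x_j\ge r-1$ and $1-e^{-1/2}>0.39$,
$$\mathbb P(|a_{-i}|\le\omega)\le e^{\omega/2}\,\mathbb E\,e^{-|a_{-i}|/2}\le e^{\omega/2-0.39(r-1)}\le5e^{-0.09r}.$$

For $z\in[0,1]$, we have $e^{-z}-1+z=z^2\int_0^1(1-s)e^{-sz}\,ds\ge z^2/e$ and $e^{-z}+1-z\ge1/e$. Multiplying these gives $(1-z)^2+e^{-2}z^2\le e^{-2z}$. Hence
$$\sum_{|a_{-i}|\le\omega}\mathbb P(a_{-i})^2\le e^{2\omega}\prod_{j\ne i}\big((1-x_j)^2+e^{-2}x_j^2\big)\le e^{6-0.8r}.$$

Combine these bounds using (7), the Cauchy–Schwarz inequality and $\sqrt k\le2^{r/2}\le e^{0.35r}$. For $\alpha\in\{0,1\}$,
$$\mathbb E|f_i(\alpha,a_{-i})|\le5ne^{-0.09r}+2n\sqrt k\,e^{3-0.4r}\le46ne^{-r/20}.$$
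If $x_i>0$, then
$$1\le\mathbb E\,\partial_ig_i\le\|v_i\|\big(2\tau+92ne^{-r/20}\big)\le94ne^{-r/20}\|v_i\|.$$
As $e^{r/20}\ge n^{20}$, this gives $\|v_i\|\ge n^{18}$. At least $r$ agents have $x_i>0$. Let $I$ consist of $r$ of them.

*Step 2: Some codeword survives.* Put $H_i(b)=\sum_an^{-\operatorname{dist}(a,b)}h_i(a)^2$. Since $(1+1/n)^n\le3$, inequality (7) gives $\sum_bH_i(b)\le12kn^2$. So at most $12kn^3\le|L_I|/2$ words have $H_i(b)>1$ for some $i$. By (F2), fewer than $|L_I|/2$ words of $L_I$ have $|\langle u_i,\ell_b\rangle|<n^{-2}$ for some $i$.

Choose $b\in L_I$ outside both sets. Then, for all agents $i\in[n]$ and all $a\ne b$,
$$|\sigma_i|\ge n^{-2}\|v_i\|,\qquad|f_i(a)|\le\max\{n,n^{\operatorname{dist}(a,b)/2}\}\le n^{\operatorname{dist}(a,b)}.$$

*Step 3: It carries an equilibrium.* The right side of (5) is at most
$$\|v_i\|\Big(4\tau+2n\sum_{t\ge2}(2n^2\varepsilon)^t\Big)\le20n^5\varepsilon^2\|v_i\|=20n^{-15}\|v_i\|\le|\sigma_i|\delta/2 .$$
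For $i\in I$, we also have $|\sigma_i|\ge n^{16}\ge4/\delta$. Lemma 9 gives a Nash equilibrium with $\mathbb E|a|\le0.6r+2\varepsilon<r$.

As the contract was arbitrary, $\mathcal W\le r\le\log k+400\log n+1$. ∎

### A.4 Proof of Proposition 6

A shortened double-error-correcting BCH code of length $n$ has distance at least 5 and redundancy at most $2\lceil\log(n+1)\rceil$ (MacWilliams and Sloane 1977). It thus has at least $2^n/(4n^2)\ge nk$ words. Translate it to contain $\mathbf 1$, and let $L$ consist of its other words. Choose the $\ell_b$ such that any $d$ of them are independent, and put $\Phi=\max_b\|\ell_b\|$.

A unit vector is orthogonal to at most $d-1$ of the $\ell_b$, and $|L|>n(d-1)$. By compactness, there is $s>0$ such that, for any unit vectors $u_1,\dots,u_n$, some $b\in L$ has $|\langle u_i,\ell_b\rangle|\ge s$ for all $i$.

The sum in (5) is at most $C'\varepsilon^2$, where $C'$ depends only on $n$ and $\Phi$. Choose $\varepsilon\le 1/(4n)$ such that $C'\varepsilon^2\le s\delta/4$. Put $K=4/(s\delta)$ and $\tau=1/(4K)$. For every $\phi$ in the resulting open set and every contract, condition (a) of Lemma 9 holds at the word $b$ just described.

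If $\|v_i\|\ge K$ for all $i$, then Lemma 9 with $I=[n]$ gives an equilibrium with $\mathbb E|a|\le n-4$.

Otherwise, $\|v_i\|<K$ for some $i$. Put $\eta=\min\{1/2,1/(8K\Phi)\}$, and suppose an equilibrium $x$ has $\mathbb E|a|\ge n-\eta$. Then $x_i>0$ and $\mathbb P(a_{-i}\ne\mathbf 1)\le\eta$. Since $\phi^0$ vanishes within distance 2 of $\mathbf 1$,
$$1\le\mathbb E\,\partial_ig_i\le K(2\tau+2\Phi\eta)\le3/4,$$
a contradiction.

In both cases, some equilibrium has $\mathbb E|a|\le n-\eta$. Hence $\mathcal W\le n-\eta$ on the whole open set. ∎
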